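# Losing Recovery at the Phase Transition of Corrupted Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained convex programs for corrupted sensing have a sharp phase transition in the number of Gaussian measurements. The known theory treats one sample size at a time. We ask whether the transition happens only once along a single sequence of measurements. It need not: one more measurement can destroy exact recovery. For i.i.d. corruption, a separable corruption penalty and an arbitrary convex signal penalty, we prove that the set of successful sample sizes, seen from its first element, converges to the set of times at which an explicit random walk is positive. The limit does not depend on the signal, its penalty or the ambient dimension. We also find the limiting mean number of times that recovery is lost. For the $\ell_1$ penalty it is about $1.34$ when half of the measurements are corrupted.

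## I. Introduction

In corrupted sensing, a structured signal $x^\star\in\mathbb R^n$ is observed through the measurements
$$y_i=\langle\psi_i,x^\star\rangle+v_i^\star,\qquad i=1,2,\dots,\tag{1}$$
where the $\psi_i$ are independent standard Gaussian vectors and the $v_i^\star$ are unknown corruptions. The first $m$ measurements read $y=\Psi_mx^\star+v^\star$.

Let $f$ and $g$ be convex functions that promote the structures of the signal and the corruption. The two constrained recovery programs are
$$\min f(x)\quad\text{s.t. } y=\Psi_mx+v,\quad g(v)\le g(v^\star),\tag{2}$$
$$\min g(v)\quad\text{s.t. } y=\Psi_mx+v,\quad f(x)\le f(x^\star).\tag{3}$$
A program *succeeds* if $(x^\star,v^\star)$ is its unique solution. The two programs succeed on the same event.

Foygel and Mackey [1] proved that success is likely when $m$ exceeds the sum of the squared Gaussian widths of the two tangent cones. Zhang, Liu and Lei [2] proved that failure is likely below this value. Later work located the transition of the penalized program [3] and treated Gaussian images of general cones [4]. All of these results concern a fixed $m$.

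Without corruption, a fixed $m$ tells the whole story. The feasible sets shrink as measurements arrive, so a signal that has been recovered stays recovered. Sequential compressed sensing [5] works in this nested setting. With corruption there is no such nesting, because each measurement brings a new unknown and changes the bound $g(v^\star)$. The threshold of [2] reflects this, since its corruption cone lies in $\mathbb R^m$ and changes with $m$. One can therefore ask: *is recovery ever lost after it has been gained, how often, and for how long?*

In this paper, we answer these questions when $g$ is separable and the corruptions are i.i.d. We construct a real-valued margin whose sign decides success. We then show that, throughout the transition, the margin moves like a random walk with i.i.d. steps. This determines the limiting law of the whole set of successful sample sizes.

## II. Preliminaries

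This section introduces the signal cone, the corruption model, the random walk and the margin.

Let $f$ be any proper convex function that is finite at $x^\star$. Its tangent cone is
$$\mathcal D_s=\{u\in\mathbb R^n: f(x^\star+tu)\le f(x^\star)\text{ for some }t>0\}.$$
We do not assume that $\mathcal D_s$ is closed, and we write $\mathcal D$ for its closure. Put
$$U=\mathcal D\cap S^{n-1},\qquad \omega=\mathbb E\max_{u\in U}\langle h,u\rangle,\qquad d=\omega^2,$$
where $h\sim N(0,I_n)$.

The corruptions $v_i^\star$ are i.i.d. and independent of the $\psi_i$. The corruption penalty is $g(v)=\sum_{i\le m}\gamma(v_i)$, with $\gamma:\mathbb R\to\mathbb R$ convex. Let $J_i=\partial\gamma(v_i^\star)$, which is a compact interval. We call $i$ *smooth* if $J_i$ is a single point $\{t_i\}$, and a *kink* otherwise. Throughout we make the following assumption.

**Assumption 1.** Almost surely $J_1\subset[-1,1]$. Kinks have positive probability, and $\sigma^2:=\mathbb E[t_1^2\,\mathbf 1\{1\text{ is smooth}\}]>0$.

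The main example is $\gamma=|\cdot|$ with $\mathbb P\{v_1^\star\ne0\}=\rho\in(0,1)$. The kinks are then the clean measurements, with $J_i=[-1,1]$, and $\sigma^2=\rho$.

**The random walk.** Let $J$ have the law of $J_1$, and let $Z\sim N(0,1)$ be independent of $J$. For $\lambda\ge0$ define
$$X(\lambda)=\max_{t\in J}\,(2\lambda tZ-\lambda^2t^2)=Z^2-\operatorname{dist}^2(Z,\lambda J).\tag{4}$$
This is concave in $\lambda$. Smooth indices contribute $-\sigma^2\lambda^2$ to its mean, so $\mathbb EX(\lambda)$ is strictly concave and tends to $-\infty$. The mean vanishes at $0$, where its right derivative is $2\,\mathbb E\max_{t\in J}tZ>0$. Hence it has a unique maximizer, which is positive.

From now on $\lambda$ denotes this maximizer, and
$$X=X(\lambda),\qquad \mu=\mathbb EX\in(0,1),\qquad m^\star=d/\mu,\qquad\beta=\lambda\sigma^2m^\star.$$
Let $\xi$ be the point of $\lambda J$ nearest to $Z$. Then $X=2\xi Z-\xi^2$, and the derivative of (4) in $\lambda$ is $2\xi(Z-\xi)/\lambda$. This derivative has mean zero at the maximizer, so
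$$\mathbb E[\xi Z]=\mathbb E[\xi^2]=\mu.\tag{5}$$

Let $(S_k)_{k\ge0}$ be a random walk with $S_0=0$ and steps distributed as $X$. Let $\Lambda$ be its first strictly positive value. The *stationary overshoot* $Y$ is a random variable, independent of the walk, with density $\mathbb P\{\Lambda>y\}/\mathbb E\Lambda$ on $y>0$.

**The margin.** Define
$$\phi_m(u)=\sum_{\substack{i\le m\\ \text{kink}}}\max_{t\in J_i}\langle-t\psi_i,u\rangle,\qquad w_m=\sum_{\substack{i\le m\\ \text{smooth}}}t_i\psi_i,\qquad s_m=\sum_{\substack{i\le m\\ \text{smooth}}}t_i^2.$$
Then set
$$K_m=\{u\in\mathcal D:\phi_m(u)\le1\},\qquad F_m(w)=\sup_{u\in K_m}\langle w,u\rangle,$$
$$M_m=2\lambda\beta\,\big(1-F_m(w_m)\big).\tag{6}$$

Constants written as $C$ or $O(\cdot)$ depend only on the law of $J$, and $C_p$ may also depend on $p$. We always take $d$ large enough. An event holds *with overwhelming probability* (w.o.p.) if, for every $p$, it fails with probability at most $C_pd^{-p}$.

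## III. Main Results

Let $\mathcal S$ be the set of $m\ge1$ for which (2), equivalently (3), succeeds with the first $m$ measurements. Define
$$T=\min\mathcal S,\qquad R=\#\{m\in\mathcal S: m+1\notin\mathcal S\}.$$
Thus $T$ is the first recovery time, and $R$ is the number of times that recovery is lost.

**Theorem 1** (Limit of the success set). *Fix $\gamma$ and the law of the corruption. Along any sequence of triples $(n,f,x^\star)$ with $d\to\infty$,*
$$\mathcal S-T\ \longrightarrow\ \{k\ge0: Y+S_k>0\}\quad\text{in total variation}.$$
*Moreover, with $X_-=\max(-X,0)$,*
$$\mathbb ER\to\frac{\mathbb EX_-}{\mu},\qquad \mathbb P\{R=0\}\to\mathbb P\Big\{Y+\min_{k\ge0}S_k>0\Big\}\in(0,1).$$

*Proof.* See Appendix A. ∎

Theorem 1 follows from a coupling that holds on the whole window
$$I=\{m\in\mathbb N:|m-m^\star|\le2d^{3/5}\}.$$
Let $\mathcal F_m$ be generated by $(\psi_i,J_i)_{i\le m}$.

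**Theorem 2** (The margin is a random walk). *There are $\mathcal F_m$-measurable variables $X_m$, each distributed as $X$ and independent of $\mathcal F_{m-1}$, such that w.o.p. the following statements hold simultaneously.*

1. *Recovery fails for all $m\le m^\star-d^{3/5}$ and succeeds for all $m\ge m^\star+d^{3/5}$.*
2. *For $m\in I$, recovery succeeds if $M_m>0$ and fails if $M_m<0$.*
3. *Whenever $m,m+1\in I$, we have $|M_{m+1}-M_m-X_{m+1}|\le d^{-1/12}$.*

*Proof.* See Appendix A. ∎

**Corollary 1** (Sparse corruption). *Let $g=\|\cdot\|_1$ and $\mathbb P\{v_1^\star\neq0\}=\rho\in(0,1)$. Then $\lambda$ solves $(1-\rho)\,\mathbb E(|Z|-\lambda)_+=\rho\lambda$. For every signal structure, as $d\to\infty$,*
$$\mathbb ER\ \to\ r(\rho):=\frac{\rho\,\big[\lambda^2\Phi(\lambda/2)+2\lambda\varphi(\lambda/2)\big]}{(1-\rho)\,\big(2\Phi(\lambda)-1\big)},\tag{7}$$
*where $\Phi$ and $\varphi$ are the standard normal distribution function and density.*

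*Proof.* See Appendix A. ∎

**Remark 1** (Relation to the known threshold). The number $1-\mu=\min_{\lambda\ge 0}\mathbb E\operatorname{dist}^2(Z,\lambda J)$ is the usual estimate of the squared width of the corruption cone per measurement [1], [6]. So $m^\star$ is the threshold of [1], [2], and part 1 of Theorem 2 is essentially known. A union bound applied to those results confines all changes of outcome to a window of length $O(\sqrt{d\log d})$. Theorem 1 shows that they lie within a stochastically bounded distance of each other, and it gives their joint law.

**Remark 2** (Results for one sample size). Conic integral geometry describes success probabilities inside the transition window [6], [7]. Information of this kind cannot establish Theorem 1, because any increasing sequence of probabilities is consistent with nested events.

**Remark 3** (Origin of the method). The form of (4) is what the leave-one-out method of El Karoui *et al.* [8] suggests. The rigorous version in [9] uses a smooth loss and a strongly convex penalty. Here the objective is homogeneous and nonsmooth, the cone is arbitrary, and $n$ may be much larger than $m$. We replace differentiability by Lemma 4, whose proof uses the Gaussian rotation of Maurey and Pisier [10]. The use of Gordon's inequality to control near-optimizers follows [11], [12].

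## IV. Numerical Values

In this section, we evaluate formula (7). The entries are rounded values of the formula, not results of a simulation.

| $\rho$ | $\lambda$ | $\mu$ | $r(\rho)$ |
|---|---|---|---|
| 0.1 | 1.14 | 0.671 | 0.25 |
| 0.3 | 0.68 | 0.354 | 0.69 |
| 0.5 | 0.44 | 0.169 | 1.34 |
| 0.9 | 0.08 | 0.0064 | 9.5 |

As $\rho\to1$ we have $\lambda\to0$, and (7) gives $r(\rho)\sim1/(1-\rho)$. The same values apply to sparse vectors, to low-rank matrices and to unstructured signals.

## V. Conclusion

Along one sequence of measurements, the phase transition of corrupted sensing is a finite cluster of gains and losses of recovery. We identified the limiting law of this cluster and showed that it depends only on the corruption and its penalty. The proof uses Gaussian rows, a separable $g$ and a positive fraction of smooth indices. We have not treated non-Gaussian rows or non-separable penalties such as the nuclear norm of the corruption.

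## Appendix A: Proof of Main Results

We first relate recovery to the margin and collect some tools. We then estimate the margin at one sample size, compute the effect of one more measurement, and prove the theorems.

### A. Sufficient Conditions for Success and Failure

**Lemma 1.**

*(a) If $\phi_m(u)>\langle w_m,u\rangle$ for all nonzero $u\in\mathcal D$, then $m\in\mathcal S$.*

*(b) If $\phi_m(u)<\langle w_m,u\rangle$ for some $u\in\mathcal D$, then $m\notin\mathcal S$. The same holds if $\Psi_mu=0$ for some nonzero $u\in\mathcal D_s$.*

*(c) If $K_m$ is bounded, then $M_m>0$ implies $m\in\mathcal S$, and $M_m<0$ implies $m\notin\mathcal S$.*

*Proof.* Either program fails exactly when some $x\ne x^\star$ satisfies $f(x)\le f(x^\star)$ and $g(y-\Psi_mx)\le g(v^\star)$. By convexity, this means that $g(v^\star-t\Psi_mu)\le g(v^\star)$ for some nonzero $u\in\mathcal D_s$ and some $t>0$.

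The directional derivative of $g$ at $v^\star$ along $-\Psi_mu$ is $\phi_m(u)-\langle w_m,u\rangle$. This gives (a). It also gives (b), since a strict inequality at a point of $\mathcal D$ persists at nearby points of $\mathcal D_s$.

If $K_m$ is bounded, then $\phi_m>0$ on $\mathcal D\setminus\{0\}$. Hence $F_m(w_m)$ is the positive part of the maximum of $\langle w_m,u\rangle/\phi_m(u)$ over this set, and (c) follows. ∎

### B. Other Useful Tools

**Lemma 2** (Gordon's min-max inequality [13], in the form of [11, Theorem 3]). *Let $A\in\mathbb R^{k\times n}$, $z\in\mathbb R^k$ and $h\in\mathbb R^n$ have independent standard normal entries. For nonempty compact sets $P\subset\mathbb R^n$, $Q\subset\mathbb R^k$ and any $b\in\mathbb R$,*
$$\mathbb P\Big\{\min_{u\in P}\max_{r\in Q}\langle r,Au\rangle<b\Big\}\le2\,\mathbb P\Big\{\min_{u\in P}\max_{r\in Q}\big(\|u\|\langle z,r\rangle+\|r\|\langle h,u\rangle\big)\le b\Big\}.$$

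We call the min-max on the right the *auxiliary value*. The signs of $z$ and $h$ may be changed freely. Transposing $A$ exchanges the roles of $P$ and $Q$.

**Lemma 3** (Renewal theorems, [14, Chapter XI]). *Let $(S_k)$ be a random walk with non-lattice steps of finite mean $\mu>0$, and let $x\to\infty$.*

*(a) The overshoot of the walk at its first passage above $x$ converges in distribution to $Y$.*

*(b) For directly Riemann integrable $\chi$, we have $\sum_{k\ge0}\mathbb E\chi(S_k-x)\to\mu^{-1}\int\chi$.*

Our walk is non-lattice, because its step is Gaussian at a smooth index with $t_i\neq0$.

**Lemma 4** (Expansion along a Gaussian rotation). *Let $F:\mathbb R^n\to\mathbb R$ be $B$-Lipschitz. Let $G,H$ be independent standard Gaussian vectors, and put $G_\theta=G\cos\theta+H\sin\theta$. For $p\ge2$, $0<\alpha\le1$ and $|\theta|\le1$,*
$$\big\|F(G_\theta)-F(G)-\theta\langle\nabla F(G),H\rangle\big\|_{L^p}\le C_p|\theta|\Big(\|\nabla F(G_\alpha)-\nabla F(G)\|_{L^p}+B\alpha^2+\frac{B|\theta|}{\alpha}\Big).$$
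*Here $C_p$ depends only on $p$, and $L^p$ norms of vectors are taken with the Euclidean norm.*

*Proof.* See Appendix B. ∎

We also use the minimax theorem for bilinear forms on compact convex sets. Hoeffding's inequality for sub-Gaussian sums and Gaussian concentration are taken from [15].

### C. Estimates at a Fixed Sample Size

**Lemma 5.** *There is a constant $C_1$ with the following property. Fix $m\ge d/2$ and $\kappa\in[0,2]$, and put $\zeta=m^{11/20}$. With probability at least $1-C\exp(-m^{1/10}/C)$, both statements below hold.*

*(a) For all $u\in\mathcal D$,*
$$\phi_m(u)-\kappa\langle w_m,u\rangle\ge\Big[\frac{\mu m-d}{2\lambda}+\frac{(1-\kappa^2)\lambda\sigma^2m}{2}-C_1\zeta\Big]\|u\|.$$

*(b) If $\kappa\ge1$ and*
$$(\kappa-1)\lambda\sigma^2m+\min_{b\in[\sigma/2,\,2]}b\sqrt m\,\big(\omega-\sqrt{\mu m}\big)>C_1\zeta,$$
*then $\phi_m(u)<\kappa\langle w_m,u\rangle$ for some $u\in\mathcal D$.*

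*Proof.* Let $\kappa_i=\kappa$ for smooth $i$ and $\kappa_i=1$ for kinks. Put $Q=\prod_{i\le m}\kappa_iJ_i$. Then
$$\phi_m(u)-\kappa\langle w_m,u\rangle=\max_{r\in Q}\langle r,-\Psi_mu\rangle.\tag{8}$$
We apply Lemma 2 conditionally on the $J_i$, with a deterministic threshold, and then average. It therefore suffices to bound the auxiliary values.

Let $\xi_i$ be the point of $\lambda J_i$ nearest to $z_i$, and let $\xi'_i=\kappa_i\xi_i$. For smooth $i$, the variable $\xi_i=\lambda t_i$ does not depend on $z_i$. By (5) and Hoeffding's inequality, with the stated probability,
$$\langle z,\xi'\rangle=\mu m+O(\zeta),\qquad\|\xi\|^2=\mu m+O(\zeta),\qquad s_m=\sigma^2m+O(\zeta),$$
$$\|\xi'\|^2=\mu m+(\kappa^2-1)\lambda^2\sigma^2m+O(\zeta),\qquad\langle\xi,\xi'\rangle=\mu m+(\kappa-1)\lambda^2\sigma^2m+O(\zeta).$$
By Gaussian concentration, we may also assume that $\bar\omega:=\max_{u\in U}\langle h,u\rangle=\omega+O(m^{1/20})$. Every $r\in Q$ has $\|r\|\le2\sqrt m$.

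For (a), minimize (8) over $u\in U$ and choose $r_0=\xi'/\lambda\in Q$. The auxiliary value is at least
$$\langle z,r_0\rangle-\bar\omega\|r_0\|\ \ge\ \frac{\mu m}{\lambda}-\frac{d}{2\lambda}-\frac\lambda2\|r_0\|^2-C\zeta,$$
where we used $\omega\|r_0\|\le d/(2\lambda)+\lambda\|r_0\|^2/2$. Substituting the estimate of $\|\xi'\|^2$ proves (a).

For (b), consider $\min_{r\in Q}\max_{u\in U}\langle r,\Psi_mu\rangle$. Its auxiliary value is $\min_{r\in Q}(\bar\omega\|r\|-\langle z,r\rangle)$. The nearest-point property of $\xi_i$ gives, for every $r\in Q$,
$$\langle z-\xi,r\rangle\le\lambda^{-1}\langle z-\xi,\xi'\rangle=-(\kappa-1)\lambda\sigma^2m+O(\zeta).$$
Since $\langle\xi,r\rangle\le\|\xi\|\|r\|$, the auxiliary value is at least
$$\min_{r\in Q}\big(\omega-\sqrt{\mu m}\big)\|r\|+(\kappa-1)\lambda\sigma^2m-C\zeta.$$
For $\kappa\ge1$, every $r\in Q$ has $\|r\|\ge\sqrt{s_m}\ge\sigma\sqrt m/2$. So the min-max is positive under the hypothesis of (b), provided $C_1$ is large.

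It stays positive when $U$ is replaced by the intersection of $\mathcal D$ with the unit ball, which is convex. The minimax theorem then gives a point $u\in\mathcal D$ at which (8) is negative. ∎

From now on, put $\eta=d^{-2/5}$.

**Lemma 6.** *There is a constant $C_0$ such that, for each $m\in I$, the following hold w.o.p. with $w=w_m$.*

*(i) $s_m=\sigma^2m^\star(1+O(\eta))$, and $\|u\|\le3/\beta$ for all $u\in K_m$.*

*(ii) $|F_m(w)-1|\le C_0\eta$.*

*(iii) Every $u\in K_m$ with $\langle w,u\rangle\ge1-(C_0+2)\eta$ satisfies $\big|\beta\|u\|-1\big|\le C\sqrt\eta$.*

*Proof.* The estimate of $s_m$ follows from Hoeffding's inequality. For $m\in I$, Lemma 5(a) reads
$$\phi_m(u)-\kappa\langle w,u\rangle\ge\beta\|u\|\Big(\frac{1-\kappa^2}{2}-C\eta\Big),\qquad u\in\mathcal D.\tag{9}$$
We use this for four values of $\kappa$.

Taking $\kappa=0$ gives $\phi_m(u)\ge\beta\|u\|/3$, which proves (i). Taking $\kappa=1$ then gives $F_m(w)\le1+C\eta$. Lemma 5(b) applies with $\kappa=1+C'\eta$ for a large constant $C'$, and it gives $F_m(w)\ge1/\kappa$. This proves (ii).

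For (iii), take $\kappa=1+\varepsilon$ with $\varepsilon=\pm\sqrt\eta$. For the given $u$, the left side of (9) is at most $-\varepsilon+C\eta$. The right side is at least $-\varepsilon\beta\|u\|-C\eta$. Hence $\varepsilon(1-\beta\|u\|)\le C\eta$ for both signs of $\varepsilon$. ∎

### D. The Effect of One More Measurement

Let $\mathcal G_m$ be generated by $J_1,\dots,J_m$ and by the rows $\psi_i$ at the kinks $i\le m$. It determines $K_m$ and $s_m$, and hence the event $\mathcal B$ that Lemma 6(i) holds. Given $\mathcal G_m$, the vector $w_m$ is $N(0,s_mI_n)$.

On $\mathcal B$, the convex function $F_m$ is $(3/\beta)$-Lipschitz, so it is almost surely differentiable at $w_m$. Its gradient $u_m$ is the unique maximizer of $\langle w_m,u\rangle$ over $K_m$.

For every $m\ge0$, let $e_m=u_m/\|u_m\|$ if this maximizer exists and is unique and nonzero. Otherwise let $e_m$ be a fixed unit vector. Define
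$$Z_{m+1}=-\langle\psi_{m+1},e_m\rangle,\qquad X_{m+1}=\max_{t\in J_{m+1}}\big(2\lambda tZ_{m+1}-\lambda^2t^2\big).\tag{10}$$
Since $e_m$ is $\mathcal F_m$-measurable, the pair $(Z_{m+1},J_{m+1})$ is independent of $\mathcal F_m$ and has the law of $(Z,J)$. These are the variables $X_m$ of Theorem 2.

**Lemma 7.** *For $m\in I$, put $q(t)=2\lambda\beta\,[F_m(w_m)-F_m(w_m+t\psi_{m+1})]$. Then w.o.p.*
$$\sup_{|t|\le2}\big|q(t)-2\lambda tZ_{m+1}+\lambda^2t^2\big|\le Cd^{-1/11}.$$

*Proof.* We drop the indices and work on $\mathcal B$. Put $G=w/\sqrt s$ and $H=\psi$. Given $\mathcal G_m$, these are independent standard Gaussian vectors. By homogeneity, $\nabla F(G)=u$. Recall that $s$ and $\beta$ are both of order $d$.

**Step 1: Stability of the maximizer.** Take $\alpha=\eta$, and set
$$w'=\sqrt s\,G_\alpha,\qquad w''=\frac{w'-w}{2\sin(\alpha/2)}.$$
Both vectors have the same conditional law as $w$, so Lemma 6(ii) holds w.o.p. for each of them. The point $u'=\nabla F(G_\alpha)\in K$ then satisfies
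$$\langle w,u'\rangle=F(w')-\langle w'-w,u'\rangle\ge F(w')-\alpha F(w'')\ge1-(C_0+2)\eta.$$
Since $K$ is convex, Lemma 6(iii) applies to $u$, $u'$ and $(u+u')/2$. The parallelogram identity gives $\beta^2\|u-u'\|^2\le C\sqrt\eta$ w.o.p. On $\mathcal B$ we always have $\beta\|u-u'\|\le6$. Therefore
$$\big\|\mathbf 1_{\mathcal B}\,(\nabla F(G_\alpha)-\nabla F(G))\big\|_{L^p}\le C_p\,\eta^{1/4}/\beta\le C_p\,d^{-11/10}.\tag{11}$$

**Step 2: A fixed $t$.** Let $\theta=\arctan(t/\sqrt s)=O(d^{-1/2})$, and put
$$E=F(G_\theta)-F(G)-\theta\langle u,\psi\rangle.$$
Apply Lemma 4 conditionally on $\mathcal G_m$, with $B=3/\beta$, and use (11). This gives
$$\|\mathbf 1_{\mathcal B}E\|_{L^p}\le C_pd^{-1/2}\big(d^{-11/10}+d^{-1}\eta^2+d^{-3/2}\eta^{-1}\big)\le C_pd^{-8/5}.$$
Since $p$ is arbitrary, Markov's inequality shows that $|E|\le d^{-3/2-1/11}$ w.o.p. By homogeneity,
$$F(w+t\psi)=\frac{\sqrt s}{\cos\theta}F(G_\theta)=\frac{F(w)+\sqrt s\,\theta\langle u,\psi\rangle+\sqrt s\,E}{\cos\theta}.$$
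Here $1/\cos\theta=1+t^2/(2s)+O(d^{-2})$ and $\sqrt s\,\theta/\cos\theta=t+O(d^{-1})$. Also $\langle u,\psi\rangle=-\|u\|Z$, and $|Z|\le\log d$ w.o.p. Hence w.o.p.
$$q(t)=2\lambda t\,\beta\|u\|Z-\lambda t^2\,\frac\beta s\,F(w)+O(d^{-1/11}).$$
By Lemma 6, $\beta\|u\|=1+O(d^{-1/5})$, $F(w)=1+O(\eta)$ and $\beta/s=\lambda+O(\eta)$. This proves the bound for each fixed $t$.

**Step 3: All $t$.** The vectors $\pm\sqrt s\,\psi$ have the conditional law of $w$, so $F(\pm\psi)\le Cd^{-1/2}$ w.o.p. As $F$ is sublinear, $q$ is then $C\sqrt d$-Lipschitz. A union bound over a grid of mesh $1/d$ completes the proof. ∎

### E. Proof of Theorem 2

**Part 1.** For $m\ge m^\star+d^{3/5}$, the bracket in Lemma 5(a) with $\kappa=1$ is positive. Lemma 1(a) then gives
$$\mathbb P\{m\notin\mathcal S\}\le C\exp(-m^{1/10}/C).\tag{12}$$
For $d/2\le m\le m^\star-d^{3/5}$, we have $\sqrt m(\omega-\sqrt{\mu m})\ge d^{3/5}/C$. So Lemma 5(b) with $\kappa=1$ and Lemma 1(b) give failure. A union bound covers both ranges.

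For the remaining $m$, let $k=\lfloor d/2\rfloor+1$. The auxiliary value of $\min_{r\in S^{k-1}}\max_{u\in U}\langle r,\Psi_ku\rangle$ is $\bar\omega-\|z\|$, which exceeds $1$ w.o.p. By Lemma 2, w.o.p. the convex cone $\Psi_k\mathcal D_s$ lies in no closed half-space, so it equals $\mathbb R^k$. Choose $u\in\mathcal D_s$ such that $\Psi_ku$ is the last coordinate vector. Then $u\ne0$ and $\Psi_mu=0$ for all $m<k$, and Lemma 1(b) applies.

**Part 2.** This follows from Lemma 1(c), Lemma 6(i) and a union bound over $I$.

**Part 3.** We work on the events of Lemmas 6 and 7 for all $m\in I$, and assume that $|Z_{m+1}|\le\log d$ for these $m$. All of this holds w.o.p. There are two cases.

*Case I: $m+1$ is smooth.* Then $K_{m+1}=K_m$ and $w_{m+1}=w_m+t_{m+1}\psi_{m+1}$. Hence $M_{m+1}-M_m=q(t_{m+1})$, and Lemma 7 gives the claim.

*Case II: $m+1$ is a kink.* Then $w_{m+1}=w_m$. Put $\nu=F_{m+1}(w_m)=1+O(\eta)$. On $\mathcal D$ we have $\langle w_m,u\rangle\le\nu\phi_{m+1}(u)$, with equality at some $u_0\ne0$. Equivalently,
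$$\min_{t\in J_{m+1}}\langle w_m+\nu t\psi_{m+1},u\rangle\le\nu\phi_m(u),$$
with equality at $u_0$. Since $\phi_m(u_0)>0$, the maximum of the left side over $K_m$ is exactly $\nu$. The minimax theorem gives
$$\nu=\min_{t\in J_{m+1}}F_m(w_m+\nu t\psi_{m+1}).$$
Therefore $M_{m+1}-M_m=\max_{t\in J_{m+1}}q(\nu t)$. By Lemma 7 and (10), this differs from $X_{m+1}$ by at most $Cd^{-1/11}+C\eta\log d\le d^{-1/12}$. ∎

### F. Proof of Theorem 1

By (12), $\mathcal S$ almost surely contains all large integers. The last failure time has second moment $O(d^2)$, and so does $R$.

Put $L=\log^2d$. The step $X$ is sub-Gaussian, because $|X|\le2\lambda|Z|+\lambda^2$. Hoeffding's inequality gives
$$\mathbb P\{S_k<\mu k/2-L\}\le e^{-(k+L)/C}.\tag{13}$$
Let $\mathcal A$ be the event on which the conclusions of Theorem 2 hold and, for all $i\in I$ and $k\ge1$,
$$|X_i|\le L/4,\qquad X_{i+1}+\dots+X_{i+k}\ge\mu k/2-L.$$
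By (13), $\mathcal A$ holds w.o.p. On $\mathcal A$,
$$M_{i+k}\ge M_i+\mu k/3-L\qquad\text{whenever } i,\,i+k\in I.\tag{14}$$

**Step 1: Stopping below zero.** Put $m_0=\min I$, $m_1=\lfloor m^\star-d^{3/5}\rfloor$ and $m_2=\lceil m^\star+d^{3/5}\rceil$. Let $\tau$ be the first $m\ge m_0$ with $M_m\ge-L$, or $m_2$ if that is smaller. This is a stopping time.

On $\mathcal A$, parts 1 and 2 of Theorem 2 give $M_{m_1}\le0\le M_{m_2}$. By (14), $M_{m_0}<-L$. Since the increments of the margin are at most $L/4+1$, we get $-L\le M_\tau\le-L/2$. Recovery therefore fails for all $m\le\tau$.

Let $x=-M_\tau$ if this lies in $[L/2,L]$, and let $x=L$ otherwise. From now on, write
$$S_k=X_{\tau+1}+\dots+X_{\tau+k}.$$
This is a random walk with step law $X$, independent of $\mathcal F_\tau$ and hence of $x$.

**Step 2: Matching the signs.** Let $k_0=\lceil7L/\mu\rceil$. On $\mathcal A$, every $k>k_0$ satisfies $S_k>x$. It also satisfies $\tau+k\in\mathcal S$, by (14) and Theorem 2. For $k\le k_0$, we have $\tau+k\in I$ and
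$$|M_{\tau+k}-(S_k-x)|\le\varepsilon:=k_0d^{-1/12}.$$

We next show that $S_k$ is unlikely to lie within $\varepsilon$ of $x$. If $k<L/(4\mu)$, then $\mathbb P\{S_k\ge L/2-1\}\le e^{-L/C}$. For larger $k$, fix $t_0>0$ such that smooth indices with $|t_i|\ge t_0$ have positive probability. Except with probability $e^{-L/C}$, one of the $k$ steps is of this type. Given the $J_i$, that step is Gaussian with variance at least $4\lambda^2t_0^2$, so $S_k$ has a density bounded by $C$.

In both cases, $\mathbb P\{|S_k-x|\le\varepsilon\}\le C\varepsilon+e^{-L/C}$. Summing over $k\le k_0$, we obtain
$$\mathbb P\big\{\mathcal S=\tau+\{k\ge0:S_k>x\}\big\}\ge1-Cd^{-1/13}.\tag{15}$$

**Step 3: The limit law.** Shift the set $\{k:S_k>x\}$ by its first element. By the strong Markov property, the result is $\{k\ge0:Y_x+S'_k>0\}$, where $Y_x$ is the overshoot and $S'$ is an independent copy of the walk. Since $x\ge L/2\to\infty$, Lemma 3(a) shows that $Y_x$ converges in distribution to $Y$.

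Fix a cofinite set $V$ of nonnegative integers. Because $S'_k\to\infty$ almost surely, the function
$$y\mapsto\mathbb P\big\{\{k:y+S'_k>0\}=V\big\}$$
is continuous at every $y$ such that $-y$ is an atom of no $S'_k$. This excludes only countably many $y$, and $Y$ has a density. So the probability of each $V$ converges to its claimed limit. There are countably many cofinite sets, and the limit law is carried by them. Hence the convergence holds in total variation, and (15) transfers it to $\mathcal S-T$.

The limit of $\mathbb P\{R=0\}$ follows. It is positive because a walk with positive drift stays nonnegative with positive probability. It is less than one because $X$ is unbounded below.

**Step 4: The mean of $R$.** Let $R'=\#\{k\ge0:S_k>x\ge S_{k+1}\}$. On $\mathcal A$, both $R$ and $R'$ are at most $k_0$. By (15), they differ with probability at most $Cd^{-1/13}$. Moreover, $\mathbb ER^2=O(d^2)$, and $\mathbb ER'^2=O(L^2)$ by (13). Applying the Cauchy–Schwarz inequality on the complement of $\mathcal A$, we get $\mathbb ER-\mathbb ER'\to0$.

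Finally,
$$\mathbb E[R'\mid x]=\sum_{k\ge0}\mathbb E[\chi(S_k-x)\mid x],\qquad\chi(y)=\mathbf 1_{\{y>0\}}\,\mathbb P\{X\le-y\}.$$
The function $\chi$ is bounded, integrable and monotone on its support, so it is directly Riemann integrable. Its integral is $\mathbb EX_-$. Lemma 3(b) now gives $\mathbb ER'\to\mathbb EX_-/\mu$. ∎

### G. Proof of Corollary 1

At a clean index, $\xi$ is $Z$ clipped to $[-\lambda,\lambda]$. At a corrupted index, $\xi=\pm\lambda$ is independent of $Z$. The identity $\mathbb E[\xi(Z-\xi)]=0$ from (5) is therefore the stated equation for $\lambda$. Gaussian integration by parts gives
$$\mu=\mathbb E[\xi Z]=(1-\rho)(2\Phi(\lambda)-1).$$
Clean steps are nonnegative, and corrupted steps have the law of $2\lambda Z-\lambda^2$. Hence
$$\mathbb EX_-=2\rho\lambda\,\mathbb E(\lambda/2-Z)_+=\rho\big[\lambda^2\Phi(\lambda/2)+2\lambda\varphi(\lambda/2)\big].$$
Theorem 1 gives (7). ∎

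## Appendix B: Proof of Lemma 4

Put $G'_\theta=-G\sin\theta+H\cos\theta$. For every $\theta$, the pair $(G_\theta,G'_\theta)$ has the law of $(G,H)$. We split $F=F_1+F_2$, where
$$F_1(x)=\mathbb E\,F(x\cos\alpha+H\sin\alpha).$$
The expression to be bounded is linear in $F$, so we treat the two parts separately.

**The rough part.** We have $\nabla F_1(G)=\cos\alpha\;\mathbb E[\nabla F(G_\alpha)\mid G]$. By Jensen's inequality,
$$\|\nabla F_2(G)\|_{L^p}\le\|\nabla F(G_\alpha)-\nabla F(G)\|_{L^p}+B\alpha^2.\tag{16}$$
The function $F_2$ is Lipschitz. By Fubini's theorem, almost surely it is differentiable at $G_t$ for almost every $t$. Hence
$$F_2(G_\theta)-F_2(G)=\int_0^\theta\langle\nabla F_2(G_t),G_t'\rangle\,dt.$$
For each $t$, the integrand has $L^p$ norm $\|Z\|_{L^p}\|\nabla F_2(G)\|_{L^p}$. The same is true of $\langle\nabla F_2(G),H\rangle$. So $F_2$ contributes at most $C_p|\theta|$ times the right side of (16).

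**The smooth part.** The function $F_1$ is smooth, and
$$\frac{d^2}{dt^2}F_1(G_t)=\langle\nabla^2F_1(G_t)G'_t,G'_t\rangle-\langle\nabla F_1(G_t),G_t\rangle.$$
For each $t$, this has the law of $A_1+A_2$, where
$$A_1=\langle\nabla^2F_1(G)H,H\rangle-\Delta F_1(G),\qquad A_2=\Delta F_1(G)-\langle\nabla F_1(G),G\rangle.$$
Gaussian integration by parts gives
$$\nabla^2F_1(G)=\frac{\cos^2\alpha}{\sin\alpha}\,\mathbb E\big[\nabla F(G_\alpha)H^{\mathsf T}\mid G\big].\tag{17}$$
The coordinates of $H$ are orthonormal in $L^2$, so Bessel's inequality bounds the Frobenius norm of (17) by $B/\sin\alpha$. Given $G$, the variable $A_1$ is a centered Gaussian quadratic form with this matrix. Therefore $\|A_1\|_{L^p}\le C_pB/\alpha$.

Taking the trace in (17), we obtain
$$A_2=\cot\alpha\;\mathbb E\big[\langle\nabla F(G_\alpha),\,H\cos\alpha-G\sin\alpha\rangle\mid G\big]=\cot\alpha\;\mathbb E\big[\langle\nabla F(G_\alpha),G'_\alpha\rangle\mid G\big].$$
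Since $G'_\alpha$ is independent of $G_\alpha$, Jensen's inequality gives $\|A_2\|_{L^p}\le C_pB/\alpha$. Taylor's formula with integral remainder now yields
$$\big\|F_1(G_\theta)-F_1(G)-\theta\langle\nabla F_1(G),H\rangle\big\|_{L^p}\le C_p\theta^2B/\alpha.$$
Adding the two contributions proves the lemma. ∎
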